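\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\fr}{\mathfrak}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}

\title{Vector alignment and the involution--exponential factorization in reductive matrix groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformation known to lie in a matrix Lie group can be estimated from pairs of vectors by projecting the logarithm of a least squares matrix onto the Lie algebra. Sha proved, for a list of classical groups, that this method reaches the whole group once an involution is factored out, and left $SU(p,q)$ and the quaternionic groups untreated. We determine when the factorization exists in an arbitrary reductive matrix group. An element equals $r\exp(A)$, with $r^2=I$ in the group and $A$ in the Lie algebra, if and only if its connected component contains a solution of $x^2=I$. In particular, every element of a connected reductive matrix group has this form. The factor $r$ can be chosen unitary, as a function of the unitary polar factor alone, with the spectrum of $\ad A$ in the strip $|\mathrm{Im}\,\lambda|\le\pi$. The criterion also holds for $r^\nu=I$, with the optimal bound $2\pi/\nu$. For the classical groups in their defining representations, including those left untreated, the involution has a closed form and $A$ is a principal logarithm. For any real algebraic matrix group, the principal logarithm suffices if $r$ may have a larger finite order depending on the group. In these cases the estimator is stable under small noise at every group element. When the group is also reductive, we find its first order error exactly, together with a bound which Lorentz boosts attain.
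\end{abstract}

\section{Introduction}
Two observers related by a conformal transformation of Minkowski space describe the same twistors by components which differ by a matrix in $SU(2,2)$. Recovering that matrix from measured components is an instance of vector alignment: given two lists of vectors and a matrix Lie group $G$, one seeks an element of $G$ which carries the first list close to the second. For rotations, the Kabsch algorithm \cite{kabsch} does this. For the Lorentz group, Sha \cite{sha25} proposed to fit an unconstrained matrix $g_0$, project $\log g_0$ onto the Lie algebra $\fr g$, and exponentiate.

An element of $G$ need not have a logarithm in $\fr g$. The main result of \cite[Theorem 2.3]{sha26} repairs this for twenty families of classical groups and their affine extensions. It finds an involution $r\in G$ for which the principal logarithm of $r^{-1}g$ lies in $\fr g$. For the compact spin and pin groups it uses a lift of an involution instead. The construction negates selected eigenvalues of $g$ and proceeds family by family. It does not cover $SU(p,q)$, the quaternionic groups, the indefinite spin groups or the exceptional groups. In $SU(2,1)$ there are elements for which no involution commuting with $g$ works (Appendix~\ref{app:example}).

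We take $r$ from the unitary polar factor of $g$ instead, and call the result the \textbf{polar Lie algebra method}. First, we show that the involution nearest to the polar factor leaves a remainder of controlled size (\S\ref{sec:factor}). Second, we show that this remainder merges with the positive polar factor into one exponential (\S\ref{sec:sector}), using the complex convexity theory of \cite{gk,matsuki}. Together these give our main result, Theorem~\ref{thm:main}: in a reductive matrix group, $g$ is an involution times an exponential exactly when its component contains an involution. Here and below $I$ counts as an involution. We then give cases in which the principal logarithm can be used (\S\ref{sec:exact}, Table~\ref{tab:groups}). In \S\ref{sec:noise} we compute the first order error in the reductive cases, which supplies the sharper noncompact bound asked for in \cite[\S4.2]{sha26}. Earlier work and the limits of the results are discussed in \S\ref{sec:discussion}.

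\begin{table}[t]
\centering\small
\caption{Groups on which Algorithm~\ref{alg} is exact with $r^\nu=I$. The eigenvalues of $\log(r^{-1}g)$ satisfy $|\mathrm{Im}\,\lambda|\le\phi$. Classical groups act in their defining representations, affine groups in homogeneous coordinates, and $q=0$ is allowed unless excluded. An exceptional row means the connected complex group or any connected real form, in the stated dimension. The orders $\nu>2$ are not claimed to be minimal.}
\label{tab:groups}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l>{\raggedright\arraybackslash}p{0.5\linewidth}ccc}
\hline
&Group&$\nu$&$\phi$&In \cite{sha26}\\
\hline
(a)&$GL(n,\R)$, $GL(n,\C)$, $SL(n,\R)$, $O(p,q)$, $SO(p,q)$, $O(n,\C)$, $SO(n,\C)$, $U(p,q)$, $Sp(2n,\R)$, $Sp(2n,\C)$, $E(p,q)$, $SE(p,q)$, $\mathrm{Sim}(n)$&2&$\pi/2$&yes\\
&$GL(n,\mathbb H)$, $SL(n,\mathbb H)$, $Sp(p,q)$, $SO^*(2n)$&2&$\pi/2$&no\\
(b)&$SL(n,\C)$, $SU(n)$&2&$\pi-\pi/n$&yes\\
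&$SU(p,q)$ with $p,q\ge1$ and $p+q=n$&2&$\pi-\pi/n$&no\\
(c)&$G_2$ in dimension 7&2&$2\pi/3$&no\\
&$F_4$ in dimension 26, $E_8$ in dimension 248&3&$2\pi/3$&no\\
&$E_6$ in dimension 27&3&$8\pi/9$&no\\
&$E_7$ in dimension 56&4&$3\pi/4$&no\\
(d)&any real algebraic group, in suitable coordinates&$\nu(G)$&$1$&no\\
\hline
\end{tabular}
\end{table}

\section{The polar Lie algebra method}\label{sec:method}
Appendix~\ref{app:background} lists the standard facts which we use. The proofs are in \S\ref{sec:proofs2} and \S\ref{sec:proofs3}.

\subsection{Problem statement and algorithm}\label{sec:problem}
Let the columns of the $d\times m$ matrices $X$ and $Y$ be the two lists of vectors, with $X$ of rank $d$. The unconstrained fit is $g_0=YX^+$, and it equals $g_*$ when $Y=g_*X$.
\begin{quote}
\emph{Exact alignment.} From $g_0$, construct $r\in G$ of prescribed finite order and $A\in\fr g$ such that $r\exp(A)=g_0$ whenever $g_0\in G$.
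\end{quote}
Matrices carry the inner product $\langle Z,W\rangle=\mathrm{Re}\tr(Z^\dagger W)$, and $\proj_{\fr g}$ is the orthogonal projection onto $\fr g$. For a linear operator $B$, put
\[
w(B)=\max\{|\mathrm{Im}\,\lambda|:\lambda\text{ an eigenvalue of }B\}.
\]
Thus $B$ is the principal logarithm of $e^B$ exactly when $w(B)<\pi$. The operator $\ad B=[B,\cdot\,]$ acts on the Lie algebra under discussion, and $w(\ad B)\le2w(B)$.

We call $G\subset GL(d,\C)$ \textbf{reductive} if it is closed, stable under $\dagger$, and has finitely many components. Up to a change of basis, this includes all connected semisimple matrix groups and the real points of all reductive algebraic groups. Let $K=G\cap U(d)$, and let $\fr k$ and $\fr p$ be the skew Hermitian and Hermitian parts of $\fr g$. The polar decomposition of $g\in G$ is $g=ke^P$ with $k\in K$ and $P\in\fr p$.

To include translations, we also consider groups
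\begin{equation}\label{eq:levi}
G=L\exp(\fr n),
\end{equation}
where $L$ is reductive and normalizes a Lie algebra $\fr n$ of nilpotent matrices. Then $K$ means $L\cap U(d)$. Every real algebraic matrix group has this form in a suitable basis. Put $V_0=\C^d$ and $V_{j+1}=\operatorname{span}(\fr nV_j)$, and let $\mathcal D(Z)$ be the block diagonal part of $Z$ for the orthogonal decomposition into the spaces $V_j\cap V_{j+1}^\perp$. The group $L$ preserves each $V_j$ and its orthogonal complement, and $\fr nV_j\subset V_{j+1}$. Hence $\mathcal D(\ell x)=\ell$ for $\ell\in L$ and $x\in\exp\fr n$. For $\fr n=0$ we have $\mathcal D(Z)=Z$.

For an integer $\nu\ge2$, a \textbf{$\nu$-splitting} of $k\in K$ is a pair $(r,H)\in K\times\fr k$ with
\begin{equation}\label{eq:split}
k=re^H,\qquad r^\nu=I,\qquad rH=Hr,\qquad w(\ad H)\le\frac{2\pi}{\nu}.
\end{equation}
Here $\ad H$ acts on the whole reductive Lie algebra $\fr k\oplus\fr p$. Algorithm~\ref{alg} keeps the output formula of \cite{sha26} and changes the choice of $r$. Its third step is a Procrustes problem in a compact group, which we treat as a subroutine. On noiseless data that step changes nothing.

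\begin{algorithm}[t]
\caption{The polar Lie algebra method}\label{alg}
\begin{algorithmic}[1]
\Require data $X,Y$; a group as in Eq.~\eqref{eq:levi}; an order $\nu$; a bound $\phi<\pi$
\State $g_0\gets YX^+$
\State $k_0\gets$ the unitary polar factor of $\mathcal D(g_0)$
\State $k\gets$ a point of $K$ nearest to $k_0$ in the Frobenius norm
\State $(r,H)\gets$ a $\nu$-splitting of $k$ with $w(H)\le\phi$ \Comment{\S\ref{sec:factor}, \S\ref{sec:classical}}
\State \Return $r\exp\big(\proj_{\fr g}\log(r^{-1}g_0)\big)$ \Comment{principal logarithm}
\end{algorithmic}
\end{algorithm}

\subsection{The factor $r$}\label{sec:factor}
A splitting is obtained by taking the solution of $r^\nu=I$ nearest to $k$ along the group.
\begin{theorem}[The nearest root of the identity]\label{thm:root}
Let $G$ be reductive, $\nu\ge2$ and $k\in K$. Suppose that the component of $G$ containing $k$ contains a solution of $x^\nu=I$. Among the pairs $(r,H)\in K\times\fr k$ with $k=re^H$ and $r^\nu=I$, there is one which minimizes $\|H\|_F$, and every minimizer is a $\nu$-splitting.
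\end{theorem}
Although the minimization takes place in $K$, it bounds $\ad H$ on $\fr p$ as well as on $\fr k$. The next step needs both.

\subsection{When do two exponentials merge?}\label{sec:sector}
A splitting of the polar factor gives $r^{-1}g=e^He^P$. Such a product is not always an exponential, since every element of $SL(2,\R)$ has this form. The bound in Eq.~\eqref{eq:split} is enough to make it one, however large $P$ is. Write $\fr g=\fr z\oplus\fr g'$, with $\fr z$ the center and $\fr g'=[\fr g,\fr g]$. A subscript $\fr z$ denotes the central part, and $\ad^{-1}$ is the inverse of $\ad$ on $\fr g'$.
\begin{theorem}[Merging the polar factors]\label{thm:sector}
Let $G$ be reductive, $H\in\fr k$ and $P\in\fr p$, with $w(\ad H)\le\pi$. Then
\begin{equation}\label{eq:A}
A=H_{\fr z}+P_{\fr z}+\lim_{s\uparrow1}\ad^{-1}\log\Ad(e^{sH}e^P)
\end{equation}
is a well defined element of $\fr g$, and
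\begin{equation}\label{eq:sector}
e^A=e^He^P,\qquad w(\ad A)\le w(\ad H),\qquad w(A)\le w(H).
\end{equation}
If $w(\ad H)<\pi$, one may put $s=1$ in Eq.~\eqref{eq:A}.
\end{theorem}
The adjoint representation thus selects the branch of the logarithm. The endpoint $w(\ad H)=\pi$ cannot be avoided when $r$ is an involution.

\subsection{Covering the whole group}
\begin{theorem}[Factorization in reductive groups]\label{thm:main}
Let $G$ be reductive, $\nu\ge2$, and $g=ke^P\in G$. The following are equivalent.
\begin{enumerate}
\item[(i)] $g=r\exp(A)$ for some $A\in\fr g$ and some $r\in G$ with $r^\nu=I$.
\item[(ii)] The component of $G$ containing $g$ contains a solution of $x^\nu=I$.
\item[(iii)] The polar factor $k$ has a $\nu$-splitting.
\end{enumerate}
For every $\nu$-splitting $(r,H)$ of $k$, the matrix $A$ of Eq.~\eqref{eq:A} satisfies
\begin{equation}\label{eq:main}
g=r\exp(A),\qquad w(\ad A)\le\frac{2\pi}{\nu},\qquad w(A)\le w(H).
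\end{equation}
For each $\nu$, the constant $2\pi/\nu$ cannot be lowered for $G=SU(2)$, whichever factorization in (i) is used.

In particular, every element of $G$ is a unitary involution times an exponential if $G$ is connected, or if $G$ is the group of real points of a Zariski connected reductive algebraic group.
\end{theorem}
The theorem applies in every faithful representation, and so to the identity components of the groups $\mathrm{Spin}(p,q)$ and to the connected exceptional matrix groups. It applies to $\mathrm{Pin}(n)$ in the convention of \cite{sha26}, where the unit vectors are involutions in the odd component. In all these cases $r$ itself squares to $I$.

\subsection{The classical groups}\label{sec:classical}
For the groups (a) of Table~\ref{tab:groups}, a $2$-splitting is
\begin{equation}\label{eq:sign}
r=\operatorname{sgn}(k+k^\dagger),\qquad H=\log(rk),
\end{equation}
where $\operatorname{sgn}$ acts on the eigenvalues and $\operatorname{sgn}0=1$.

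For the groups (b), diagonalize $k$ in an orthonormal basis. For $SU(p,q)$, do so separately in its two diagonal blocks. Write the eigenvalues as $\pm e^{i\theta_j}$ with $\theta_j\in(-\pi/2,\pi/2]$. Since $\det k=1$, we have $\sum\theta_j=\pi l$ for an integer $l$ with $|l|\le n/2$. If $l>0$, subtract $\pi$ from the $l$ largest angles. If $l<0$, add $\pi$ to the $|l|$ smallest. With the new angles $\theta_j'$, set
\begin{equation}\label{eq:round}
H=i\diag(\theta_1',\dots,\theta_n'),\qquad r=ke^{-H}
\end{equation}
in the chosen basis. This rounding rule is the Conway--Sloane decoder for the lattice $A_{n-1}$ \cite{cs}, and it is similar to the trace correction in \cite{sha26}. Applying it to $k$ keeps $r$ inside $SU(p,q)$.

\subsection{Exactness with the principal logarithm}\label{sec:exact}
Call $(\nu,\phi)$ \textbf{admissible} for a group as in Eq.~\eqref{eq:levi} if $\phi<\pi$ and every $k\in K$ has a $\nu$-splitting with $w(H)\le\phi$.
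\begin{theorem}[Exactness of Algorithm~\ref{alg}]\label{thm:exact}
Let $G$ be as in Eq.~\eqref{eq:levi}, let $(\nu,\phi)$ be admissible, and let $Y=g_*X$ with $g_*\in G$. For every choice of splitting in Algorithm~\ref{alg}, the principal logarithm of $r^{-1}g_*$ exists, lies in $\fr g$ and has $w\le\phi$, and the output is $g_*$.

The pairs in Table~\ref{tab:groups} are admissible. The splittings are given by Eq.~\eqref{eq:sign} in case (a), by Eq.~\eqref{eq:round} in case (b), and by Theorem~\ref{thm:root} in cases (c) and (d). Case (d) holds for every group as in Eq.~\eqref{eq:levi}.
\end{theorem}

\section{Behavior under noise}\label{sec:noise}
Let $Y=g_*X+E$. Then $g_0=g_*+\Delta$, where $\Delta=EX^+$ and $\|\Delta\|_F\le\|E\|_F/\sigma_{\min}(X)$.

The noise analysis of the branch-cut aware method in \cite{sha26} excludes eigenvalues on the imaginary axis, and some such exclusion is needed there. In $Sp(2,\C)$, take $g_*=\diag(i,-i)$ and $g_0=\diag(i-\epsilon,-i+\epsilon)$ with $\epsilon>0$. The subspace to be reflected is a line, the symplectic form vanishes on it, and the reflection is undefined. Algorithm~\ref{alg} has no excluded elements, even though its factor $r$ may jump.

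\begin{theorem}[Stability and first order error]\label{thm:noise}
Let $G$ be as in Eq.~\eqref{eq:levi}, let $(\nu,\phi)$ be admissible, and let $\mathcal B\subset G$ be compact. There are $\delta,C>0$ such that, for $g_*\in\mathcal B$ and $\|\Delta\|_F\le\delta$, Algorithm~\ref{alg} is defined and each of its possible outputs $g$ satisfies $\|g-g_*\|_F\le C\|\Delta\|_F$. If $G$ is reductive, then also
\begin{equation}\label{eq:first}
\big\|g-g_*-g_*\proj_{\fr g}(g_*^{-1}\Delta)\big\|_F\le C\|\Delta\|_F^2,
\end{equation}
and, with $\kappa=\|g_*\|_2\|g_*^{-1}\|_2$,
\begin{equation}\label{eq:bound}
\|g-g_*\|_F\le\frac{\kappa+\kappa^{-1}}2\,\frac{\|E\|_F}{\sigma_{\min}(X)}+C\|\Delta\|_F^2.
\end{equation}
For every Lorentz boost $g_*$, the factor $(\kappa+\kappa^{-1})/2$ is the smallest possible.
\end{theorem}
The first order term contains neither $r$ nor a logarithm, because the Fr\'echet derivatives of $\log$ and $\exp$ cancel in every reductive group. For $U(n)$, $SU(n)$ and $SO(n)$, where $\kappa=1$, this cancellation is \cite[Theorem 3.2]{sha26}.

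\section{Discussion}\label{sec:discussion}
\subsection{Earlier work}
The question of which Lie groups have a surjective exponential map is surveyed in \cite{dh}, and it is settled for the groups locally isomorphic to $SU(p,q)$ in \cite{kr}. Moskowitz and Sacksteder \cite{ms} and W\"ustner \cite{wustner} proved that each element of a connected Lie group is a product of two exponentials. For connected reductive matrix groups, Theorem~\ref{thm:main} reduces the first factor to an involution and confines the spectrum of the second. We know of no earlier statement of this kind beyond the families in \cite{sha26}.

The tools have a longer history. The commutation in Theorem~\ref{thm:root} is in the spirit of de Siebenthal's description of disconnected compact groups \cite{ds}, and the bound is a version of the usual reduction to an alcove by coroots. Horn and Steinberg \cite{hs} showed that the unitary polar factor of a matrix constrains the arguments of its eigenvalues. The corresponding estimate in Step 1 of the proof of Theorem~\ref{thm:sector} is a form of the complex convexity theorem of Gindikin and Kr\"otz \cite{gk}, and we do not claim it as new. We include a direct proof, which uses the minimization along Borel orbits of Huckleberry \cite{huck} and Matsuki \cite{matsuki}. Lemma~\ref{lem:nil} is a familiar argument for solvable groups, going back to Dixmier \cite{dixmier}.

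\subsection{Limits of the factorization}
An involution does not always allow the \emph{principal} logarithm. Let $SU(2)$ act in its four dimensional irreducible representation, and let $g$ be the image of $\diag(i,-i)$. The only involutions are $\pm I$, and every logarithm of $\pm g$ in $\fr g$ has $w\ge3\pi/2$. One must then use Eq.~\eqref{eq:A} or a larger $\nu$.

Without reductivity, no single order works for all connected algebraic groups. Fix $\nu$ and consider the group of matrices
\[
(z,v)=\begin{bmatrix}z^{2\nu}&v\\0&1\end{bmatrix}\oplus[z],\qquad |z|=1,\quad v\in\C.
\]
The solutions of $r^\nu=I$ are the $(z,0)$ with $z^\nu=1$. For $g=(e^{i\pi/\nu},1)$, every $r^{-1}g$ is therefore $(z',1)$ with $z'^\nu=-1$. An exponential has the form $(e^{i\theta},y\int_0^1e^{2i\nu\theta s}ds)$, and the integral vanishes when $e^{i\nu\theta}=-1$. So $g$ has no factorization with this $\nu$.

For a closed group which is not algebraic, every order can fail. The matrices $\left[\begin{smallmatrix}e^{it}&v\\0&1\end{smallmatrix}\right]\oplus[e^t]$, with $t\in\R$ and $v\in\C$, form a connected torsion free group. Its element with $(t,v)=(2\pi,1)$ is not an exponential.

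\section{Conclusion}
In a reductive matrix group, the only obstruction to writing an element as an involution times an exponential is a component without involutions. The factor can be read off from the polar decomposition, and with a larger order the same construction gives an exact and stable alignment method on every real algebraic matrix group. We have given closed forms for the splitting only for the classical groups, and we have not tested the algorithm numerically. The least order which permits the principal logarithm in a given representation remains to be determined.

\appendix
\section{Background}\label{app:background}
Quaternionic matrices are regarded as complex matrices of twice the size, and $G^0$ denotes the identity component.

\paragraph{Reductive groups.}
For reductive $G$, the map $(k,P)\mapsto ke^P$ is a diffeomorphism $K\times\fr p\to G$, and $K\cap G^0=\exp\fr k$. The summands $\fr z$ and $\fr g'$ are stable under $\dagger$, and $\fr g'$ is semisimple. For connected $G$, see \cite[Chapter I, \S1]{knapp1}. In general, some power $(g^\dagger g)^j$ lies in $G^0$, so $\log(g^\dagger g)\in\fr p$ and the decomposition follows. Every compact subgroup is conjugate by an element of $G^0$ to a subgroup of the maximal compact subgroup $K$ \cite[Chapter XV, Theorem 3.1]{hoch}.

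\paragraph{Algebraic groups.}
A real algebraic matrix group has finitely many components. It is the semidirect product of a reductive algebraic group and its unipotent radical \cite{mostow2}, and the reductive factor is stable under $\dagger$ in a suitable basis \cite{mostow1}. This gives Eq.~\eqref{eq:levi}. For a Zariski connected reductive group over $\R$, every component of the real points meets the real points of a maximal split torus, by a theorem of Matsumoto \cite[Th\'eor\`eme 14.4]{bt}.

\paragraph{Complex semisimple groups.}
Let $S\subset GL(d,\C)$ be connected, complex semisimple and stable under $\dagger$. Put $U=S\cap U(d)$, so that $\fr s=\fr u\oplus i\fr u$, and fix a maximal torus $T$ of $U$. A choice of positive roots gives an orthogonal decomposition $\fr s=\fr n_+\oplus\fr t\oplus i\fr t\oplus\fr n_-$, with $\fr n_-=\fr n_+^\dagger$. Put $N_\pm=\exp\fr n_\pm$ and $R=\exp(i\fr t)N_+$. We use three facts \cite{knapp2,borel}.
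\begin{enumerate}
\item[(B1)] $S=RU$, the Iwasawa decomposition.
\item[(B2)] Every element of $S$ is conjugate under $U$ into the closed Borel subgroup $TR$.
\item[(B3)] Multiplication $N_+\times T\times\exp(i\fr t)\times N_-\to S$ is a diffeomorphism onto an open set.
\end{enumerate}
If $Q\in i\fr u$ and $e^Q=bv$ as in (B1), then also $e^Q=v^{-1}b^\dagger$. In particular, $e^{2Q}=bb^\dagger\in RR^\dagger$.

\paragraph{The exponential and the logarithm.}
The derivative of $\exp$ at $B$ is $Z\mapsto e^Bf(\ad B)Z$, where $f(z)=(1-e^{-z})/z$. It is invertible when $w(\ad B)<2\pi$. The principal logarithm is smooth on the open set of matrices without eigenvalues in $(-\infty,0]$, and it is real on real matrices \cite{higham}.

\section{A worked example}\label{app:example}
Let $u\in SO(2,1)^0$ be unipotent with a single Jordan block, and let $g=e^{2\pi i/3}u\in SU(2,1)$. A matrix commuting with $g$ is a polynomial in $u$, so it has only one eigenvalue. A traceless logarithm of $g$ would therefore be nilpotent, which is impossible. Likewise, the only involution in $SU(2,1)$ commuting with $g$ is $I$. Thus no commuting involution gives a factorization of $g$.

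Take $u$ near $I$. Its unitary polar factor is a nonzero rotation by $\theta$ in the first two coordinates, and after inverting $u$ if necessary, $0<\theta<\pi/6$. The eigenvectors $(1,-i,0)$, $(1,i,0)$ and $(0,0,1)$ of $k$ have reduced angles $-\pi/3+\theta$, $-\pi/3-\theta$ and $-\pi/3$. These sum to $-\pi$, so Eq.~\eqref{eq:round} adds $\pi$ to the second and gives
\[
r=\begin{bmatrix}0&-i&0\\i&0&0\\0&0&-1\end{bmatrix}\in SU(2,1).
\]
By Theorem~\ref{thm:exact}, the principal logarithm of $rg$ lies in $\fr{su}(2,1)$.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section{Proofs for Section~\ref{sec:method}}\label{sec:proofs2}
The embedding $B+iB'\mapsto\left[\begin{smallmatrix}B&-B'\\B'&B\end{smallmatrix}\right]$ turns $\dagger$ into transposition, preserves $w$, and multiplies Frobenius norms by $\sqrt2$. In the proofs of Theorems~\ref{thm:root} and~\ref{thm:sector} we may therefore assume that $G$ consists of real $d\times d$ matrices. Its complexified Lie algebra is then $\fr g+i\fr g$.

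\subsection{Nilpotent factors}
\begin{lemma}\label{lem:nil}
Let $\fr n$ be a Lie algebra of nilpotent matrices, and let $[B,\fr n]\subset\fr n$.
\begin{enumerate}
\item[(i)] For $W\in\fr n$, the matrices $B+W$ and $B$ have the same eigenvalues.
\item[(ii)] If $w(\ad B|_{\fr n})<2\pi$ and $x\in\exp\fr n$, then $e^Bx=e^{B+W}$ for some $W\in\fr n$, which can be chosen to depend continuously on $(B,x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Engel's theorem, the spaces $V_j$ of \S\ref{sec:problem} decrease to zero. The matrix $B$ preserves them, and $W$ acts as zero on each $V_j/V_{j+1}$. This proves (i).

The curve $y(s)=e^{-sB}e^{s(B+W)}$ satisfies $y'=(e^{-s\ad B}W)y$ and $y(0)=I$, so it stays in $\exp\fr n$. Put $\psi(W)=\log y(1)$. Let $\fr n_1=\fr n$ and $\fr n_{j+1}=[\fr n,\fr n_j]$. These ideals are stable under $\ad B$, and $\fr n_j$ is central modulo $\fr n_{j+1}$. The differential equation therefore gives
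\[
\psi(W+V)\equiv\psi(W)+f(\ad B)V\pmod{\fr n_{j+1}}\qquad\text{for }V\in\fr n_j,
\]
where $f(\ad B)=\int_0^1e^{-s\ad B}ds$ is invertible on each $\fr n_j$. Starting from $W_1=0$, set
\[
W_{j+1}=W_j+f(\ad B)^{-1}\big(\log x-\psi(W_j)\big).
\]
By induction, $\log x-\psi(W_j)\in\fr n_j$. After a number of steps depending only on $\fr n$, this difference is zero. Each step is continuous in $(B,x)$.
\end{proof}

\subsection{The nearest root of the identity}
\begin{proof}[Proof of Theorem~\ref{thm:root}]
\emph{Existence.} Conjugate the finite group generated by $x$ into $K$ by an element of $G^0$. This gives $r_0\in K$ in the component of $k$, with $r_0^\nu=I$. Then $r_0^{-1}k\in K\cap G^0=\exp\fr k$. The set of pairs is thus nonempty and closed, and $K$ is compact, so a minimizer $(r,H)$ exists.

\emph{Commutation.} The inner product defines a bi-invariant metric on $K$, whose geodesics are the translates of one parameter subgroups. Hence $s\mapsto re^{sH}$, $0\le s\le1$, is a shortest curve from the conjugacy class of $r$ to $k$. By the first variation formula, it leaves that class orthogonally. This says that $\langle H,\Ad(r^{-1})Z-Z\rangle=0$ for all $Z\in\fr k$, so $\Ad(r)H=H$.

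\emph{The bound.} Let $\fr t_0$ be a maximal abelian subalgebra of $\{Z\in\fr k:\Ad(r)Z=Z\}$ which contains $H$. On $\fr g+i\fr g$, the operators $\ad\fr t_0$, $\Ad(r)$ and transposition are normal and commute. They have a basis of joint eigenvectors. Let $F$ be one of them, so that
\[
[Z,F]=i\alpha(Z)F\quad(Z\in\fr t_0),\qquad \Ad(r)F=\zeta F,\qquad F^T=\pm F,
\]
with $\alpha$ real and $|\zeta|=1$. We must show that $|\alpha(H)|\le2\pi/\nu$, and we may assume $\alpha\ne0$.

The matrix $F^\dagger$ is a joint eigenvector with data $-\alpha$, $\bar\zeta$ and the same sign. Therefore $J=[F,F^\dagger]$ commutes with $\fr t_0$ and $r$, and it is both Hermitian and antisymmetric. So $V=iJ$ is real and antisymmetric, and it lies in $\fr k$. By maximality, $V\in\fr t_0$. For $Z\in\fr t_0$,
\[
\langle V,Z\rangle=-i\tr\big(F^\dagger[Z,F]\big)=\alpha(Z)\|F\|_F^2.
\]
Thus $V\ne0$ and $\alpha(V)>0$. Rescale $F$ so that $\alpha(V)=2$. Then $\alpha(Z)=2\langle V,Z\rangle/\|V\|_F^2$, and
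\[
[J,F]=2F,\qquad[J,F^\dagger]=-2F^\dagger,\qquad[F,F^\dagger]=J.
\]
These matrices represent $\fr{sl}(2,\C)$, so $J$ has integer eigenvalues and $e^{2\pi V}=I$.

It follows that both pairs $(re^{\pm2\pi V/\nu},\,H\mp2\pi V/\nu)$ compete in the minimization. Expanding $\|H\mp2\pi V/\nu\|_F^2\ge\|H\|_F^2$ gives $|\langle V,H\rangle|\le(\pi/\nu)\|V\|_F^2$, which is the required bound.
\end{proof}

\subsection{Merging the polar factors}
\begin{proof}[Proof of Theorem~\ref{thm:sector}]
Put $a=w(\ad H)$ and $b=w(H)$. If $a=0$, then $H$ is central, Eq.~\eqref{eq:A} gives $A=H+P$, and the claims are immediate. Assume $a>0$, so that $b>0$.

Write $H=H_{\fr z}+H'$ and $P=P_{\fr z}+P'$. Let $S$ be the connected group with Lie algebra $\fr s=\fr g'+i\fr g'$, with the notation of Appendix~\ref{app:background}. Then $H'\in\fr u$ and $P'\in i\fr u$, while $H_{\fr z}$ and $P_{\fr z}$ commute with $S$. Put $h=e^{H'}e^{P'}$. By (B2), there is $u\in U$ with
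\begin{equation}\label{eq:borel}
u^{-1}hu=t\,e^\Lambda x,\qquad t\in T,\quad\Lambda\in i\fr t,\quad x\in N_+.
\end{equation}

\emph{Step 1: the torus part, for $a<\pi$.} We show that
\begin{equation}\label{eq:theta}
t=e^\Theta\quad\text{for some }\Theta\in\fr t\text{ with }w(\ad\Theta)\le a\text{ and }w(H_{\fr z}+\Theta)\le b.
\end{equation}
Let $\mathcal C=RtR^\dagger=N_+t\exp(i\fr t)N_-$. Its closure $\overline{\mathcal C}$ in $S$ is invariant under left multiplication by $R$ and right multiplication by $R^\dagger$. Put $H_1=u^{-1}H'u$. Then
\[
e^{H_1}=(u^{-1}hu)\exp(-u^{-1}P'u)\in tR\cdot RR^\dagger=\mathcal C.
\]
For an integer $j\ge1$, define on $\fr u$ the polynomial
\[
\rho(Z)=a^{-2j}\tr_{\fr s}\big((i\ad Z)^{2j}\big)+b^{-2j}\tr\big((iH_{\fr z}+iZ)^{2j}\big).
\]
It is $U$-invariant and tends to infinity with $Z$. It is strictly convex, because $B\mapsto\tr B^{2j}$ is strictly convex on Hermitian matrices. Also $\rho(H_1)\le c$, where $c=\dim_\C\fr s+d$. Let $Z_j$ minimize $\rho$ on the nonempty closed set $\{Z\in\fr u:e^Z\in\overline{\mathcal C}\}$. Then
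\begin{equation}\label{eq:Zj}
w(\ad Z_j)\le ac^{1/(2j)},\qquad w(H_{\fr z}+Z_j)\le bc^{1/(2j)}.
\end{equation}
Take $j$ so large that $ac^{1/(2j)}<\pi$. Let $D\in\fr u$ be the gradient of $\rho$ at $Z_j$. Invariance of $\rho$ gives $[D,Z_j]=0$.

Consider the map $(Z,Q)\mapsto e^Qe^Ze^Q$ from $\fr u\times i\fr u$ to $S$. Its derivative at $(Z_j,0)$, multiplied on the right by $e^{-Z_j}$, is
\begin{equation}\label{eq:diff}
(\dot Z,\dot Q)\longmapsto f(-\ad Z_j)\dot Z+(1+e^{\ad Z_j})\dot Q.
\end{equation}
The first operator preserves $\fr u$ and the second preserves $i\fr u$. Both are invertible, since $w(\ad Z_j)<\pi$. The map is therefore a local diffeomorphism. For $W\in\fr n_+$ and small real $s$, we can write
\[
e^{sW}e^{Z_j}=e^{Q(s)}e^{Z(s)}e^{Q(s)},\qquad Z(0)=Z_j,\quad Q(0)=0,
\]
with smooth $Z$ and $Q$. The left side lies in $\overline{\mathcal C}$. By (B1), $e^{Q(s)}=yv=v^{-1}y^\dagger$ with $y\in R$ and $v\in U$, so the right side is $y\exp(vZ(s)v^{-1})y^\dagger$. Hence $\exp(vZ(s)v^{-1})\in\overline{\mathcal C}$, and $\rho(Z(s))\ge\rho(Z_j)$. Differentiating at $s=0$ gives $\langle D,Z'(0)\rangle=0$.

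Now $W$ is the image of $(Z'(0),Q'(0))$ under Eq.~\eqref{eq:diff}. Since $D\perp i\fr u$ and the skew adjoint operator $\ad Z_j$ annihilates $D$, we obtain
\[
\langle D,W\rangle=\langle D,Z'(0)\rangle=0.
\]
So $D\perp\fr n_+$. As $D^\dagger=-D$, also $D\perp\fr n_-$, and hence $D\in\fr t$. The gradient of $\rho$ is equivariant, and it is injective by strict convexity. Since $T$ fixes $D$, it fixes $Z_j$, and therefore $Z_j\in\fr t$.

Thus $e^{Z_j}$ lies in $T$, which is inside the open set of (B3). On that set the $T$-coordinate is continuous, and on $\mathcal C$ it is constantly $t$. Since $e^{Z_j}\in\overline{\mathcal C}$, we conclude that $e^{Z_j}=t$. By Eq.~\eqref{eq:Zj}, a subsequence of the $Z_j$ converges, and its limit $\Theta$ satisfies Eq.~\eqref{eq:theta}.

\emph{Step 2: a real logarithm, for $a<\pi$.} The matrices $\Theta$ and $\Lambda$ commute, with $\Theta$ skew Hermitian and $\Lambda$ Hermitian. So $w(\ad(\Theta+\Lambda))\le a$. By Eq.~\eqref{eq:borel} and Lemma~\ref{lem:nil}(ii), $h=e^{A'}$ with
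\begin{equation}\label{eq:Aprime}
A'=u(\Theta+\Lambda+W)u^{-1},\qquad W\in\fr n_+.
\end{equation}
Lemma~\ref{lem:nil}(i), applied in the adjoint and in the given representation, yields
\[
w(\ad A')\le a,\qquad w(H_{\fr z}+P_{\fr z}+A')=w(H_{\fr z}+\Theta)\le b.
\]
In particular, $\ad A'$ is the principal logarithm of $\Ad(h)$ on $\fr s$. The matrix $h$ is real, so $\Ad(h)$ commutes with complex conjugation of $\fr s$, and so does its principal logarithm. Hence $\ad\overline{A'}=\ad A'$. Since $\fr s$ has trivial center, $A'$ is real, that is, $A'\in\fr g'$. Then $A=H_{\fr z}+P_{\fr z}+A'$ satisfies Eq.~\eqref{eq:sector}, and it is given by Eq.~\eqref{eq:A} with $s=1$. Applying the same argument to $sH$, and using the continuity of the principal logarithm, gives the formula with the limit.

\emph{Step 3: the endpoint $a=\pi$.} For $0<s<1$, the previous steps apply to $sH$. They give a continuous curve
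\[
A'_s=\ad^{-1}\log\Ad(e^{sH}e^P)\in\fr g',\qquad \exp A'_s=e^{sH'}e^{P'}.
\]
This curve is bounded. Indeed, the left side of Eq.~\eqref{eq:borel} stays in a compact subset of $TR$, so $\Lambda$ and $x$ stay in compact sets. The element $\Theta$ stays in the compact set $\{\Theta\in\fr t:w(\ad\Theta)\le\pi\}$. Since $\pi<2\pi$, the continuity in Lemma~\ref{lem:nil}(ii) bounds $W$ in Eq.~\eqref{eq:Aprime}.

The set of limit points of $A'_s$ as $s\uparrow1$ is therefore nonempty and connected. Each limit point $A'$ satisfies $e^{A'}=h$ and $w(\ad A')\le\pi$. The exponential is locally injective at such a point, so the limit points are isolated, and there is only one. It lies in $\fr g'$. Eq.~\eqref{eq:sector} follows by continuity of the exponential and of the eigenvalues.
\end{proof}

\subsection{Covering the whole group}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
If (i) holds, the curve $re^{sA}$ joins $r$ to $g$, which gives (ii). Since $k$ and $g$ lie in the same component, (ii) implies (iii) by Theorem~\ref{thm:root}. If $(r,H)$ is a $\nu$-splitting, then $g=re^He^P$ and $w(\ad H)\le2\pi/\nu\le\pi$. Theorem~\ref{thm:sector} now gives Eq.~\eqref{eq:main}, and with it (i).

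For optimality, regard $SU(2)$ as the unit three-sphere and take $g=\diag(e^{i\pi/\nu},e^{-i\pi/\nu})$, at distance $\pi/\nu$ from $I$. The distance from $I$ to a solution of $r^\nu=I$ is a multiple of $2\pi/\nu$, so every such $r$ is at distance at least $\pi/\nu$ from $g$. If $g=re^A$, and $A$ has eigenvalues $\pm i\theta$ with $\theta\ge0$, then the curve $re^{sA}$ has length $\theta$. Hence $w(\ad A)=2\theta\ge2\pi/\nu$.

If $G$ is connected, (ii) holds with $x=I$. In the Zariski connected case, every component meets a split torus $(\R^\times)^l=\{\pm1\}^l\times\R_{>0}^l$ by Matsumoto's theorem. It therefore contains an element of $\{\pm1\}^l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $g_*=ke^Px$ with $ke^P\in L$ and $x\in\exp\fr n$. Since $\mathcal D(g_*)=ke^P$, the algorithm finds this $k$. Theorem~\ref{thm:sector}, applied to $L$, gives $r^{-1}g_*=e^He^Px=e^Bx$, where $B$ lies in the Lie algebra of $L$ and $w(B)\le\phi$. Then $w(\ad B|_{\fr n})\le2\phi<2\pi$. By Lemma~\ref{lem:nil},
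\[
r^{-1}g_*=e^{B+W},\qquad B+W\in\fr g,\qquad w(B+W)\le\phi<\pi.
\]
So $B+W$ is the principal logarithm, the projection fixes it, and the output is $g_*$. It remains to check Table~\ref{tab:groups}.

\emph{Case (a).} In the standard coordinates, the forms and the real or quaternionic structures defining these groups are given by unitary matrices $M$. On a unitary matrix $k$, each such condition reads $\sigma(k)=k$, where $\sigma(Z)=MZM^{-1}$ or $\sigma(Z)=M\bar ZM^{-1}$, after inverting $M$ if necessary. Thus $K$ is an open subgroup of the common fixed group in $U(d)$ of a set of such maps. The determinant conditions in this case only select components of that fixed group. The affine groups have the same $K$ as their orthogonal blocks, extended by a diagonal entry $1$.

Each $\sigma$ is a real algebra automorphism which commutes with $\dagger$ and preserves $w$. It fixes $r=\operatorname{sgn}(k+k^\dagger)$, which is a real polynomial in $k+k^\dagger$. The unitary matrix $rk$ has its spectrum in the closed right half plane. Its principal logarithm $H$ is therefore skew Hermitian with $w(H)\le\pi/2$, and by uniqueness it is fixed by each $\sigma$. Hence $H\in\fr k$ and $r=ke^{-H}\in K$. Finally, $r^2=I$, $rH=Hr$ and $w(\ad H)\le2w(H)\le\pi$.

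\emph{Case (b).} The original angles lie in an interval of length less than $\pi$. If $l>0$ and $\theta_1\ge\dots\ge\theta_n$, the new angles lie between $\theta_l-\pi$ and $\theta_{l+1}$. The case $l<0$ is symmetric, and for $l=0$ nothing changes. In every case, $\sum\theta_j'=0$ and $|\theta_i'-\theta_j'|\le\pi$. So $H$ is skew Hermitian, traceless and block diagonal, which gives $H\in\fr k$, and $w(\ad H)\le\pi$. The matrix $r=ke^{-H}\in K$ is diagonal in the same basis, with entries $\pm1$. Moreover,
\[
|\theta_j'|=\frac1n\Big|\sum_i(\theta_j'-\theta_i')\Big|\le\pi-\frac\pi n.
\]

\emph{Case (c).} The group is connected, so Theorem~\ref{thm:root} gives a $\nu$-splitting. In terms of the simple roots of the complex exceptional algebra, let $\lambda=\sum c_j\alpha_j$ be the highest weight and $\sum m_j\alpha_j$ the highest root. Put $\gamma=\max_jc_j/m_j$. Each of $\pm iH$ is conjugate to a dominant element $\xi$, whose largest eigenvalue is
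\[
\lambda(\xi)=\sum c_j\alpha_j(\xi)\le\gamma\sum m_j\alpha_j(\xi)\le\gamma\,w(\ad H).
\]
So $w(H)\le2\pi\gamma/\nu$. The coefficients are as follows \cite[Planches V--IX]{bourbaki}, and they give the stated values of $\phi$.
\[
\begin{array}{llll}
&(c_j)&(m_j)&\gamma\\\hline
G_2&(2,1)&(3,2)&2/3\\
F_4&(1,2,3,2)&(2,3,4,2)&1\\
E_6&\frac13(4,3,5,6,4,2)&(1,2,2,3,2,1)&4/3\\
E_7&\frac12(2,3,4,6,5,4,3)&(2,2,3,4,3,2,1)&3/2\\
E_8&(m_j)&(2,3,4,6,5,4,3,2)&1
\end{array}
\]
The dual representation of $E_6$ gives the same bound.

\emph{Case (d).} Each $k\in K$ lies in a compact abelian subgroup, which is a torus times a finite group. Hence the elements of finite order are dense in $K$. By compactness, there are finitely many of them such that every point of $K$ is within Riemannian distance $1$ of one of them. Let $\nu\ge2$ be a common multiple of their orders. The minimizer of Theorem~\ref{thm:root} then has $w(H)\le\|H\|_F\le1$.
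\end{proof}

\section{Proofs for Section~\ref{sec:noise}}\label{sec:proofs3}
\begin{proof}[Proof of Theorem~\ref{thm:noise}]
\emph{Stability.} Let $\Omega=\exp\{A\in\fr g:w(A)<\pi\}$. It is open in $G$, because $w(\ad A)<2\pi$ for these $A$. The map $\Psi=\exp\circ\proj_{\fr g}\circ\log$ is smooth on an open set of matrices containing $\Omega$, and it is the identity on $\Omega$.

For $g_*\in\mathcal B$, let $k_*$ be the unitary polar factor of $\mathcal D(g_*)$. The set
\[
\mathcal Q=\{e^Hk_*^{-1}g_*:\ g_*\in\mathcal B,\ H\in\fr k,\ w(\ad H)\le\pi,\ w(H)\le\phi\}
\]
is compact. It lies in $\Omega$ by the first paragraph of the proof of Theorem~\ref{thm:exact}. Choose a compact neighborhood $\mathcal Q'$ of $\mathcal Q$ in $\Omega$.

For small $\delta$, the matrix $\mathcal D(g_0)$ is invertible, and $k_0\to k_*$ as $\delta\to0$, uniformly on $\mathcal B$. The nearest point $k$ satisfies $\|k-k_*\|_F\le2\|k_0-k_*\|_F$. For any splitting used by the algorithm, the element
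\[
h=r^{-1}g_*=e^Hk^{-1}g_*\in G
\]
is within $\|k-k_*\|_F\|g_*\|_2$ of $\mathcal Q$. So $h\in\mathcal Q'$ once $\delta$ is small. The first two derivatives of $\Psi$ are bounded on a neighborhood of $\mathcal Q'$ in the space of matrices, and $r$ is unitary. After decreasing $\delta$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
g=r\Psi(h+r^{-1}\Delta)=g_*+r\,d\Psi_h(r^{-1}\Delta)+O(\|\Delta\|_F^2),
\end{equation}
uniformly in $g_*\in\mathcal B$ and in all choices. This proves the first assertion.

\emph{The derivative.} Let $G$ be reductive, and write $h=e^A$ with $A\in\fr g$ and $w(A)<\pi$. On the space of all matrices, both $\ad A$ and its adjoint $\ad A^\dagger$ preserve $\fr g$. So $\ad A$ commutes with $\proj_{\fr g}$, and
\[
d\Psi_h(Z)=h\,f(\ad A)\proj_{\fr g}\big(f(\ad A)^{-1}(h^{-1}Z)\big)=h\proj_{\fr g}(h^{-1}Z).
\]
Since $rh=g_*$, Eq.~\eqref{eq:taylor} becomes Eq.~\eqref{eq:first}.

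\emph{The bound.} Write $g_*^{-1}\Delta=Z+W$ with $Z\in\fr g$ and $W\perp\fr g$. Left multiplication by $g_*$ is an operator with condition number $\kappa$. Wielandt's inequality \cite[\S7.4]{hj} states that such an operator maps the orthogonal vectors $Z$ and $W$ to vectors satisfying
\[
|\langle g_*Z,g_*W\rangle|\le\mu\,\|g_*Z\|_F\|g_*W\|_F,\qquad\mu=\frac{\kappa^2-1}{\kappa^2+1}.
\]
Hence $\|\Delta\|_F^2\ge(1-\mu^2)\|g_*Z\|_F^2$. Since $(1-\mu^2)^{-1/2}=(\kappa+\kappa^{-1})/2$, Eq.~\eqref{eq:bound} follows.

\emph{Sharpness.} In orthonormal light cone coordinates, a boost of rapidity $\beta\ge0$ is $g_*=\diag(e^\beta,e^{-\beta},1,1)$, with $\kappa=e^{2\beta}$. The projection of $\diag(x,y,0,0)$ onto the Lorentz algebra is $\frac{x-y}2\diag(1,-1,0,0)$. Take $X=I$ and $E=\epsilon\diag(e^{-\beta},-e^\beta,0,0)$. Then
\[
g_*\proj_{\fr g}(g_*^{-1}E)=\epsilon\cosh(2\beta)\diag(e^\beta,-e^{-\beta},0,0),
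\]
whose norm is $\cosh(2\beta)\|E\|_F=\frac12(\kappa+\kappa^{-1})\|E\|_F$.
\end{proof}

\end{document}
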